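# Using Gaussian Slices to Simplify the Margin Bound for Sliced Mutual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the margin-based lower bound on sliced mutual information (SMI) due to Wongso, Ghosh and Motani (2023). We slice along a Gaussian vector and ask only whether the sliced feature falls in the image of one ball. The entropy factor of the bound is then controlled by a single error bit, and the beta factor is the distribution function of a ratio of chi-square variables. The proof needs no differential entropy and no formula for the area of a spherical cap. It also reduces the companion theorem on intrinsic dimensionality to one identity. Finally, we make explicit a condition on the overlap parameter that the original statement omits, and show that the bound is false without it.

## 1 INTRODUCTION

Sliced mutual information (SMI), introduced by Goldfeld and Greenewald (2021), measures dependence through random one-dimensional projections. Wongso et al. (2023) use it to follow memorization and generalization across the layers of a neural network. Their main theorem explains why it responds to the geometry of the features. If two classes concentrate in two separated balls, then the SMI between features and labels is at least an entropy factor times an incomplete beta function of the margin. Our aim is to prove this theorem from first principles, with the same constants and as few steps as possible.

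**On the entropy factor.** The original proof places a threshold between the projected balls, describes the joint law of the label and the thresholded feature, and passes through an identity between differential entropies. That joint law is not determined by the hypotheses, and it is not needed. It is enough to bound the probability that one guess of the label is wrong.

**On the beta factor.** The original proof identifies the useful directions with a spherical cap and quotes its area. A separate integration over spheres handles intrinsic dimensionality (ID). Since information does not depend on the length of the slicing vector, we may take that vector to be Gaussian. Both calculations then follow from the independence of its coordinates.

**Related work.** The case of equal radii and no overlap is due to Wongso et al. (2022). The only proof of the general theorem known to us is that of Wongso et al. (2023, Appendix A.1), and we keep its idea of counting only the directions along which the balls stay apart. Wongso et al. (2025) study margin and ID for pointwise information measures. Schavemaker (2025, Theorem IV) computes the probability that a random direction separates two balls, using their common tangent cone and the cap formula of Li (2011). Bandeira et al. (2014) study when balls remain disjoint under higher-dimensional projections.

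Our tools are classical. The error-bit argument is the binary case of the proof of Fano's inequality (Fano, 1961; Cover and Thomas, 2006). Normalizing a Gaussian vector is a standard way to sample a direction (Muller, 1959), and Wongso et al. (2023) use it in their estimator. The resulting beta law is well known (Frankl and Maehara, 1990) and is applied to SMI by Semenenko et al. (2026). We derive both the entropy inequality and the beta law inside the proof.

**Contributions.**

1. We prove the margin-based bound in three short steps, with no auxiliary lemmas. The whole argument is in Appendix A.1.
2. We determine the parameters for which the printed statement is true, and we avoid a step of the original proof that can fail even for those parameters.
3. We recover the ID-based bound, without the assumption that the centers of the balls lie in the feature subspace.
4. We show that the same proof covers unbalanced labels and $k$-dimensional slices.

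## 2 SMI WITH GAUSSIAN SLICES

**Overview.** This section lists the background facts we use and writes SMI as a Gaussian average.

**Preliminaries.** Logarithms are to base 2. For a label $Y$ with finitely many values and any random variable $Z$, we have $I(Z;Y)=H(Y)-H(Y|Z)$ and $0\le H(Y|Z)\le H(Y)$. The binary entropy $H_b(p)=-p\log p-(1-p)\log(1-p)$ is increasing on $[0,1/2]$.

A standard Gaussian vector has independent $\mathcal N(0,1)$ coordinates in every orthonormal basis. The sum of the squares of $n$ such coordinates has the $\chi^2_n$ law, with density proportional to $u^{n/2-1}e^{-u/2}$.

The regularized incomplete beta function is

$$B_x(a,b)=\frac{\int_0^x t^{a-1}(1-t)^{b-1}\,dt}{\int_0^1 t^{a-1}(1-t)^{b-1}\,dt}.$$

In dimension one we need its limit as $a\downarrow0$, namely $B_x(0,b)=\mathbf 1\{x>0\}$.

### 2.1 Definition and Gaussian Form of SMI

Slicing a scalar label only changes its sign. The definition of Goldfeld and Greenewald (2021) therefore takes the following form.

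**Definition 1.** *For features $X\in\mathbb R^d$ and a label $Y$, write $J(g)=I(g^\top X;Y)$ for each fixed $g\in\mathbb R^d$. With $\Theta$ uniform on $\mathbb S^{d-1}$,*

$$SI(X;Y)=\mathbb E\,J(\Theta).\tag{1}$$

Let $G$ be a standard Gaussian vector in $\mathbb R^d$. Its direction $G/\|G\|$ is uniform, and $J(cg)=J(g)$ for $c\neq0$ because rescaling is invertible. Hence

$$SI(X;Y)=\mathbb E\,J(G).\tag{2}$$

## 3 THE MARGIN AND ID BOUNDS

**Overview.** We state the results under the numbers they carry in Wongso et al. (2023) and compare the two proofs. No density or moment assumption is placed on $X$.

### 3.1 SMI and Margin

The next two notions are those of Wongso et al. (2023), whose "spheres" are solid balls.

**Definition 2. *Spherical gap:*** *Closed balls $S_1,S_2\subset\mathbb R^d$ with distinct centers $C_1,C_2$ and radii $R_1,R_2$ have gap $m_g=\|C_2-C_1\|-R_1-R_2$.*

**Definition 3. *Spherical soft-margin (SSM) separation:*** *We call $X\in\mathbb R^d$ and $Y\in\{0,1\}$ $(R_1,R_2,m_g,\epsilon)$-SSM-separated when some such pair of balls, with gap $m_g\ge0$, satisfies*

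$$P(X\in S_1\mid Y=0)=P(X\in S_2\mid Y=1)=1-\epsilon.$$

One can read $\epsilon$ as a minority of each class that may lie anywhere, or as the fraction of each class that lies in the opposite ball. We cover both readings by assuming that

$$\epsilon\le\tfrac12\qquad\text{or}\qquad P(X\in S_1\cup S_2)=1.\tag{3}$$

The main theorem follows (see Appendix A.1 for the proof).

**Theorem 1. *(Margin-based lower bound)*** *Let $Y$ be uniform on $\{0,1\}$, and let $X\in\mathbb R^d$ and $Y$ be $(R_1,R_2,m_g,\epsilon)$-SSM-separated and satisfy (3). Then*

$$\big(1-H_b(\epsilon)\big)\,B_\gamma\!\left(\frac{d-1}{2},\frac12\right)\le SI(X;Y)\le1,\tag{4}$$

*where*

$$\gamma=\frac{m_g}{m_g+R_1+R_2}\left(2-\frac{m_g}{m_g+R_1+R_2}\right)=1-\left(\frac{R_1+R_2}{m_g+R_1+R_2}\right)^2.\tag{5}$$

**Remark 1. *(No strength is lost)*** Condition (3) is absent from the printed theorem, but that statement fails for every choice of parameters with $\epsilon>1/2$ and $m_g>0$. To see this, take $X$ independent of $Y$, with mass $1-\epsilon$ at each center and mass $2\epsilon-1$ at a point outside both balls. Definition 3 holds and $SI(X;Y)=0$, yet the left side of (4) is positive. When $m_g=0$, the left side is zero and (4) is trivial for every $\epsilon$. The first alternative in (3) thus already covers all nontrivial parameters for which the printed statement is true.

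**Remark 2. *(What becomes simpler)*** The table compares the two arguments. Equation numbers in the middle column refer to Wongso et al. (2023).

| Task | Original proof | Present proof |
|---|---|---|
| Find the separating directions | A change of origin, two extremal problems and an angle, (8)–(19) | Compare two intervals |
| Bound the information in one slice | A threshold, its joint law with $Y$, and a differential entropy identity, (25)–(28) | The entropy of one error bit |
| Measure the separating directions | A cap height and a quoted area formula, (20)–(21) | One substitution in a product density |
| Pass to a subspace | Completing a basis and conditioning on the length of a truncated direction, (33)–(44) | A projected Gaussian is Gaussian |

One could also obtain Theorem 1 by combining Fano's inequality with Schavemaker (2025, Theorem IV). That route still rests on the tangent cone construction and the cap formula, and the present proof needs neither.

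**Remark 3. *(On the original threshold step)*** The original proof asserts that a threshold between the projected balls leaves probability $1/2$ on each side. This can fail for any $0<\epsilon\le1/2$ and $m_g>0$. Put mass $1-\epsilon$ of each class at its own center. Put the rest of class 0 at $2C_1-C_2$ and the rest of class 1 at $C_1$. Every such threshold then leaves probability $(1+\epsilon)/2$ on the side of $S_1$. Our proof does not use the law of the guess, so it is unaffected.

### 3.2 SMI and Intrinsic Dimensionality

The Gaussian form (2) shows directly that unused dimensions have no effect on SMI (see Appendices A.2 and A.3 for the proofs).

**Theorem 2.** *Suppose that $X$ lies almost surely in $W=\{\mu+Ux:x\in\mathbb R^K\}$, where $K\ge1$ and $U\in\mathbb R^{d\times K}$ has orthonormal columns. Then*

$$SI(X;Y)=SI\big(U^\top(X-\mu);Y\big).\tag{6}$$

**Corollary 2.1. *(Margin- and ID-based lower bound)*** *Under the hypotheses of Theorems 1 and 2,*

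$$\big(1-H_b(\epsilon)\big)\,B_\gamma\!\left(\frac{K-1}{2},\frac12\right)\le SI(X;Y)\le1.\tag{7}$$

**Remark 4. *(On the centers)*** The original corollary also requires $C_1,C_2\in W$. This can be dropped, because intersecting the balls with $W$ can only shrink their radii and widen their gap.

## 4 REFLECTIONS

**Summary of Contributions:** The margin bound rests on two facts. A slice that keeps the balls apart leaves at most $H_b(\epsilon)$ bits of uncertainty about the label. A Gaussian slice keeps them apart exactly when a beta variable falls below $\gamma$. Each fact takes a few lines, and the Gaussian form also accounts for the dependence on ID.

**SMI with higher-dimensional slices:** Our guess tests membership in a set, so it does not rely on the ordering of the real line. Following Goldfeld et al. (2022), but leaving the label unprojected, let $SI_k(X;Y)$ be the average of $I(A^\top X;Y)$ over uniformly distributed $d\times k$ matrices $A$ with orthonormal columns. The same three steps give the following result (see Appendix A.4).

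**Proposition 1.** *Let $1\le k<d$, and let $Y$ have any law on $\{0,1\}$. Let $S_1,S_2$ have gap $m_g\ge0$, and suppose that $P(X\notin S_{Y+1})\le\epsilon\le1/2$. Then, with $\gamma$ as in (5),*

$$SI_k(X;Y)\ge\big(H(Y)-H_b(\epsilon)\big)\,B_\gamma\!\left(\frac{d-k}{2},\frac k2\right).\tag{8}$$

## References

A. S. Bandeira, D. G. Mixon, and B. Recht. Compressive classification and the rare eclipse problem. arXiv:1404.3203, 2014.

T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

R. M. Fano. *Transmission of Information*. MIT Press, 1961.

P. Frankl and H. Maehara. Some geometric applications of the beta distribution. *Annals of the Institute of Statistical Mathematics*, 42(3):463–474, 1990.

Z. Goldfeld and K. Greenewald. Sliced mutual information: A scalable measure of statistical dependence. In *Advances in Neural Information Processing Systems 34*, pages 17567–17578, 2021.

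Z. Goldfeld, K. Greenewald, T. Nuradha, and G. Reeves. k-sliced mutual information: A quantitative study of scalability with dimension. arXiv:2206.08526, 2022.

S. Li. Concise formulas for the area and volume of a hyperspherical cap. *Asian Journal of Mathematics and Statistics*, 4(1):66–70, 2011.

M. E. Muller. A note on a method for generating points uniformly on n-dimensional spheres. *Communications of the ACM*, 2(4):19–20, 1959.

O. Schavemaker. Separating balls with partly random hyperplanes with a view to partly random neural networks. arXiv:2505.10470, 2025.

A. Semenenko, I. Butakov, A. Frolov, and I. Oseledets. Curse of slicing: Why sliced mutual information is a deceptive measure of statistical dependence. In *International Conference on Learning Representations*, 2026. arXiv:2506.04053.

S. Wongso, R. Ghosh, and M. Motani. Understanding deep neural networks using sliced mutual information. In *IEEE International Symposium on Information Theory*, pages 133–138, 2022.

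S. Wongso, R. Ghosh, and M. Motani. Using sliced mutual information to study memorization and generalization in deep neural networks. In *Proceedings of the 26th International Conference on Artificial Intelligence and Statistics*, PMLR 206, 2023.

S. Wongso, R. Ghosh, and M. Motani. Pointwise information measures as confidence estimators in deep neural networks: A comparative study. In *Proceedings of the 42nd International Conference on Machine Learning*, PMLR 267, pages 66992–67034, 2025.

# SUPPLEMENTARY MATERIAL

## A ON THE PROOFS

### A.1 Proof of Theorem 1

*Proof.* Since $J(g)=1-H(Y\mid g^\top X)\in[0,1]$, the upper bound is immediate. For the lower bound, put $v=C_2-C_1$ and, for $g\ne0$, let $\tau(g)=1-(g^\top v)^2/(\|g\|^2\|v\|^2)$.

*Step 1: Two intervals.* The image $g^\top S_i$ is the closed interval with midpoint $g^\top C_i$ and half-length $R_i\|g\|$. By (5), $\gamma=1-(R_1+R_2)^2/\|v\|^2$, so

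$$g^\top S_1\cap g^\top S_2=\emptyset\iff|g^\top v|>(R_1+R_2)\|g\|\iff\tau(g)<\gamma.\tag{9}$$

*Step 2: One error bit.* Fix such a $g$. Guess $\hat Y=0$ if $g^\top X\in g^\top S_1$, and $\hat Y=1$ otherwise. The guess is right when $X$ lies in the ball of its own class, and wrong when $X$ lies in the other ball. Hence $p=P(\hat Y\ne Y)\le\epsilon$, with equality if $P(X\in S_1\cup S_2)=1$. Either alternative in (3) therefore gives $H_b(p)\le H_b(\epsilon)$. Given $g^\top X$, the label $Y$ and the error bit $E=\mathbf 1\{\hat Y\ne Y\}$ determine each other, so

$$H(Y\mid g^\top X)=H(E\mid g^\top X)\le H(E)=H_b(p)\le H_b(\epsilon).\tag{10}$$

As $J\ge0$ for all other $g$, (2) yields $SI(X;Y)\ge(1-H_b(\epsilon))\,P(\tau(G)<\gamma)$.

*Step 3: One substitution.* In an orthonormal basis beginning with $v/\|v\|$, we have $\tau(G)=Q/(Q+V)$, where $Q=G_2^2+\dots+G_d^2$ and $V=G_1^2$ are independent. Put $a=(d-1)/2$ and $b=1/2$. For $d\ge2$, the substitution $(q,w)=(st,\,s(1-t))$ has Jacobian of absolute value $s$. Up to a constant, it turns the joint law of $(Q,V)$ into

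$$q^{a-1}w^{b-1}e^{-(q+w)/2}\,dq\,dw=\big[t^{a-1}(1-t)^{b-1}\,dt\big]\big[s^{a+b-1}e^{-s/2}\,ds\big]\tag{11}$$

on $0<t<1$, $s>0$. Thus $t=\tau(G)$ has density proportional to $t^{a-1}(1-t)^{b-1}$, and $P(\tau(G)<\gamma)=B_\gamma(a,b)$. For $d=1$, the same equality holds because $\tau\equiv0$. Together with Step 2, this gives (4). □

### A.2 Proof of Theorem 2

*Proof.* Put $X'=U^\top(X-\mu)$. Almost surely $X=\mu+UX'$, so $g^\top X=g^\top\mu+(U^\top g)^\top X'$. Adding a constant does not change information, and $U^\top G$ is standard Gaussian in $\mathbb R^K$. Applying (2) to $X$ and to $X'$ gives (6). □

### A.3 Proof of Corollary 2.1

*Proof.* We may assume $m_g>0$, since otherwise the lower bound is zero. By (3), each ball contains $X$ with positive probability, so the sets $S_i'=\{x\in\mathbb R^K:\mu+Ux\in S_i\}$ are nonempty. The identity

$$\|\mu+Ux-C_i\|^2=\|x-U^\top(C_i-\mu)\|^2+\operatorname{dist}(C_i,W)^2$$

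shows that $S_i'$ is a closed ball of radius $R_i'\le R_i$. The gap between two disjoint balls is their distance as sets, and $x\mapsto\mu+Ux$ is an isometry. The new gap therefore satisfies $m_g'\ge m_g$, and (5) gives $\gamma'\ge\gamma$.

Almost surely, $X'=U^\top(X-\mu)$ lies in $S_i'$ exactly when $X$ lies in $S_i$. So $X'$ and $Y$ are $(R_1',R_2',m_g',\epsilon)$-SSM-separated and satisfy (3). Apply Theorem 1 in $\mathbb R^K$, then use Theorem 2 and the monotonicity of $B_x$ in $x$. □

### A.4 Proof of Proposition 1

*Proof.* Put $v=C_2-C_1$ and $\tau(A)=1-\|A^\top v\|^2/\|v\|^2$. The image $A^\top S_i$ is the ball with center $A^\top C_i$ and radius $R_i$, so the two images are disjoint exactly when $\tau(A)<\gamma$.

For such an $A$, the guess $\hat Y=\mathbf 1\{A^\top X\notin A^\top S_1\}$ is wrong with probability at most $\epsilon\le1/2$. The chain (10) does not use the law of $Y$, and gives $I(A^\top X;Y)\ge H(Y)-H_b(\epsilon)$. For every other $A$, the information is nonnegative.

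Take $A$ to be the first $k$ columns of a uniformly distributed orthogonal matrix $O$. Then $O^\top v/\|v\|$ is uniform on the sphere, so $\tau(A)$ has the law of $(G_{k+1}^2+\dots+G_d^2)/\|G\|^2$. Using (11) with $a=(d-k)/2$ and $b=k/2$ gives $P(\tau(A)<\gamma)=B_\gamma(a,b)$. Averaging over $A$ proves (8). □
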